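\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand\AND{\quad\text{and}\quad}
\newcommand\DD{\mathsf{D}}
\newcommand\EE{\mathcal{E}}
\newcommand\ep{\varepsilon}
\newcommand\Ex{\mathbb{E}}
\newcommand\HH{\mathsf{H}}
\newcommand\interior{\mathsf{int}\,}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\R{\mathbb{R}}

\numberwithin{equation}{section}

\newtheoremstyle{mythm}{9pt}{9pt}{\itshape}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}
\newtheoremstyle{mydef}{9pt}{9pt}{\normalfont}{0pt}{\bfseries}{}{ }
  {\thmnumber{(#2)}\thmname{ #1}\thmnote{ #3}}

\theoremstyle{mythm}
\newtheorem{thm}[equation]{Theorem.}
\newtheorem{pro}[equation]{Proposition.}
\newtheorem{lem}[equation]{Lemma.}

\theoremstyle{mydef}
\newtheorem{exa}[equation]{Example.}
\newtheorem{app}[equation]{Application.}

\begin{document}
\title{Square-root comparison of entropy rates on rooted trees}
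\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider two probability measures on the leaves of a rooted tree, with
Kullback-Leibler divergence $d$ per unit of expected length. The bound of
Hirschler and Woess for the difference of their entropy rates is at best of order
$d^{1/4}\sqrt{\log(1/d)}$, and it contains a variational distance which need not be
small when $d$ is small. We replace that distance by a multiple of $\sqrt d$, provided that
the entropy surplus of the cones of the reference measure is bounded. If the
reference measure also satisfies a Bernstein condition, the whole difference is
of order $\sqrt d$, with a leading coefficient that is best possible
in terms of its three parameters. A version of the estimate allows arbitrary edge lengths.
On leafless trees with unit lengths and bounded local entropies, we characterise the
reference measures whose entropy rate is stable uniformly over all cones, and we determine the
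modulus of stability up to universal factors and a logarithmic error term.
\end{abstract}

\maketitle

\markboth{{\sf Square-root comparison of entropy rates}}{{\sf Square-root comparison of entropy rates}}
\baselineskip 15pt

\section{Introduction}\label{sec:intro}

In \cite{HW}, {\sc Hirschler and Woess} ask how far the entropy rate of a process
on a rooted tree can move when the process is perturbed. Extending work of
{\sc B\"ocherer and Amjad}~\cite{BA} on memoryless sources, they admit two arbitrary
leaf distributions, infinite degrees, and lengths that vary from node to node.
Their main theorem is recalled in \eqref{eq:HW} below.

We strengthen it in five ways. (1) Its variational term is replaced by the square root of
the normalised divergence, times a coefficient determined by the reference measure.
(2) In the remaining terms, the exponent of the divergence rises from $1/4$ to $1/2$,
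and under a Bernstein condition on the reference measure no summability of the
perturbed entropies is assumed. (3) In that case the leading coefficient is shown to be optimal.
(4) Under the same condition, edges leaving one node may have different lengths.
(5) For leafless trees with unit lengths, we find a necessary and sufficient
condition for uniform stability of the entropy rate.

\smallskip

Let $\Q$ be the reference measure on the leaves and $\Prob$ its perturbation. For the
moment, suppose that all edges leaving a node $x$ have the same length $\ell(x)$.
Write $\ell(\Prob)$ for the expected length of a leaf and $\ell_\sharp(\Prob)$ for
its expected height, and put $d = \DD(\Prob\|\Q)/\ell(\Prob)$ and
$L = \ell_\sharp(\Prob)/\ell(\Prob)$. Let $a$ and $A$ be the infimum and supremum of
$\HH_q(x)/\ell(x)$, where $\HH_q(x)$ is the entropy of one step of $\Q$ from $x$.
In natural logarithms, which we use throughout, \cite[Thm.~4.1]{HW} reads
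\begin{equation}\label{eq:HW}
\left|\frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)}\right|
\le L\bigl(2\ep + M_\ep\,\varphi(\delta)\bigr) + \frac{C\sqrt{Ld}}{\delta}
+ \frac{A-a}{2}\,\|\mu_\Prob - \mu_\Q\|_1\,.
\end{equation}
Here $0<\delta<1/2$, $\varphi(\delta) = \delta\log(1/\delta)$ and $C = 2\sqrt2/e$.
The local entropies of both measures must be uniformly summable, with $M_\ep$
successors accounting for all but $\ep$ of each of them, and $\mu_\Prob\,$, $\mu_\Q$ are the node
averages. Even for bounded degrees, the best $\delta$ only gives the order
$d^{1/4}\sqrt{\log(1/d)}$. The last term is more serious. For two distinct ergodic Markov chains
observed over a long time, it approaches the trivial bound $A-a$, however close the chains are.
An example in \cite{HW} shows that it cannot simply be deleted.

The quantity that controls this term is the following. Let $\Q_x$ be $\Q$
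conditioned on the cone at $x$, and let $B$ be the oscillation of the \emph{entropy surplus}
$$
u(x) = \HH(\Q_x) - \frac{\HH(\Q)}{\ell(\Q)}\,\ell(\Q_x)\,.
$$
Suppose that $A$ and $B$ are finite and that the information $-\log q(y|x)$ of one step satisfies
a Bernstein condition with variance $V$ per unit length and scale $\kappa$. Then we prove
\begin{equation}\label{eq:new}
\left|\frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)}\right|
\le \Bigl(\sqrt{2V} + \sqrt{(A-a)B}\,\Bigr)\sqrt{d} + (1+\kappa)\,d
\end{equation}
for every $\Prob$ of finite expected length. The hypotheses hold on every finite tree.
For all $V \ge 0$ and all positive values of $A-a$ and $B$, the coefficient of $\sqrt d$ is best
possible over the class of finite trees.

After fixing notation in \S\ref{sec:setting}, we prove two estimates in \S\ref{sec:local}.
The first concerns local entropies. The second, Proposition \ref{pro:key}, concerns
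node averages and is the main new ingredient. It loses nothing at the boundary of the tree,
because $u$ vanishes both at the root and at the leaves.
Theorem \ref{thm:main} in \S\ref{sec:compare} contains \eqref{eq:new}, its extension to
general edge lengths, and a version under the hypotheses of \cite{HW}.
Sharpness is Theorem \ref{thm:sharp}.

In \S\ref{sec:infinite} we admit infinite geodesics, and $u$ need no longer be bounded.
Theorem \ref{thm:asy} weakens the assumption of asymptotically constant local entropies
in \cite[Thm.~5.4]{HW} to an assumption on entropies of long blocks. For leafless trees with unit lengths,
Theorem \ref{thm:exact} shows that this assumption, together with a moment condition, is
equivalent to stability uniformly over all cones. Under the moment condition, it also identifies
the modulus of stability with the speed of convergence in a uniform Shannon-McMillan theorem, up to
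universal factors and a logarithmic error. Theorem \ref{thm:coupling} gives an explicit square-root bound
that covers all hidden Markov sources with a finite alphabet and a finite irreducible hidden chain.
The theorems are proved in the Appendix.

Several neighbouring results should be mentioned. For a single node with finitely many successors,
{\sc Reeb and Wolf}~\cite{RW} found the optimal relation between entropy difference and divergence.
{\sc Xu}~\cite{Xu} has square-root bounds under moment conditions, and
{\sc Harremo\"es}~\cite{Ha} identified power decay as the condition for continuity of
entropy on a countable set. Our local estimates are in this spirit, and we claim no novelty for their method.
The Gibbs variational principle also gives tight bounds on path space in terms of the cumulant generating
function of the whole path; see {\sc Birrell, Katsoulakis and Rey-Bellet}~\cite{BKR}.
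Our coefficient $B$ involves only entropies and expected lengths.

Solutions of Poisson's equation, such as $u$, underlie the Hoeffding inequalities of
{\sc Glynn and Ormoneit}~\cite{GO}; see also {\sc Moulos}~\cite{Mo}. With unit lengths, their martingale
method would give $B\sqrt{d/2}$ where we have $\sqrt{(A-a)Bd}$. The gain for large $B$
comes from a logarithmic test function of the kind used by {\sc Donsker and Varadhan}~\cite{DV}.
Our extremal examples are built on two-state chains, which are also extremal in the spectral
inequality of {\sc Le\'on and Perron}~\cite{LP}. The upper bound in Theorem \ref{thm:exact}
adapts the John-Nirenberg argument for processes, see {\sc Geiss}~\cite{Ge} and {\sc L\^e}~\cite{Le}.
Qualitative links between divergence and exponential concentration for ergodic processes
go back to {\sc Marton and Shields}~\cite{MS}. Finally, for contracting Markov references,
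the transportation inequality of {\sc Marton}~\cite{Ma} and Fano's inequality give the order
$\sqrt d\,\log(1/d)$. {\sc Polyanskiy and Wu}~\cite{PW} avoid the logarithm when
log-probabilities are Lipschitz for the Hamming distance.
Theorem \ref{thm:coupling} needs no such condition.

\section{Setting and standing assumptions}\label{sec:setting}

\noindent\textbf{A. Trees and edge lengths}

\smallskip

Let $T$ be a countable tree with root $o$. We write $N(x)$ for the set of successors of $x$,
$|x|$ for its height, and $T_x$ for the cone formed by $x$ and its descendants.
The set of leaves is $\partial T$. The other vertices, including $o$, form $\interior T$.
Before \S\ref{sec:infinite}, \emph{the tree has no infinite geodesic.} Its degrees may be
infinite and its height unbounded.

Each edge from $x$ to $y \in N(x)$ has a length $\ell(x,y) > 0$. We speak of
\emph{node lengths} if $\ell(x,y) = \ell(x)$ does not depend on $y$. This is the case treated
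in \cite{HW}. \emph{Unit lengths} means $\ell = \ell_\sharp \equiv 1$.
The length of a vertex is the sum of the lengths along its path from $o$.

\medskip

\noindent\textbf{B. Measures and node averages}

\smallskip

Let $\Prob$ and $\Q$ be probability measures on $\partial T$, with $\Q$ positive on every leaf.
Write $\Prob(x)$ for the mass of the leaves in $T_x\,$, and $p(y|x) = \Prob(y)/\Prob(x)$ for
$y \in N(x)$. Define $\Q(x)$ and $q(y|x)$ likewise, and set $p(\cdot|x) = q(\cdot|x)$
if $\Prob(x) = 0$. The entropies of these two distributions on $N(x)$ are $\HH_p(x)$ and $\HH_q(x)$,
and $\DD_{p,q}(x) = \DD\bigl(p(\cdot|x)\|q(\cdot|x)\bigr)$.

With sums over $x \in \interior T$ and values in $[0,\infty]$, the chain rules of \cite{RM}, \cite{BA} are
\begin{equation}\label{eq:chain}
\begin{gathered}
\ell(\Prob) = \sum_x \Prob(x) \sum_{y \in N(x)} p(y|x)\,\ell(x,y)\,,\qquad
\HH(\Prob) = \sum_x \Prob(x)\,\HH_p(x)\,,\\
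\DD(\Prob\|\Q) = \sum_x \Prob(x)\,\DD_{p,q}(x)\,.
\end{gathered}
\end{equation}
The first two follow by rearranging non-negative terms. The third is the usual chain rule when the height is
bounded. In general one truncates at height $n$ and uses that the divergences of the
truncated measures increase to $\DD(\Prob\|\Q)$; see \cite{Gr}.

The mean length of a step of $\Q$ from $x$, and the local entropy rate at $x$, are
$$
\lambda(x) = \sum_{y \in N(x)} q(y|x)\,\ell(x,y) \AND g(x) = \frac{\HH_q(x)}{\lambda(x)}\,.
$$
Put $a = \inf g$, $A = \sup g$ and $\lambda(\Prob) = \sum_x \Prob(x)\lambda(x)$.
Note that $\lambda(\Q) = \ell(\Q)$.

\medskip

\noindent
$\bullet\;$ \emph{Up to the end of \S\ref{sec:compare}, we assume that
$A$, $\ell(\Q)$, $\ell(\Prob)$, $\lambda(\Prob)$ and $\DD(\Prob\|\Q)$ are finite.}

\medskip

Then $\HH(\Q) \le A\,\ell(\Q)$ is finite too. The \emph{node average} of $\Prob$ is the probability measure
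$\mu_\Prob(x) = \lambda(x)\Prob(x)/\lambda(\Prob)$ on $\interior T$. We abbreviate
$$
h = \frac{\HH(\Q)}{\ell(\Q)} = \Ex_{\mu_\Q}(g)\,,\quad m = \Ex_{\mu_\Prob}(g)\,,\quad
d = \frac{\DD(\Prob\|\Q)}{\ell(\Prob)}\,,\quad R = \frac{\lambda(\Prob)}{\ell(\Prob)}\,.
$$
For node lengths, $\lambda = \ell$ and $R = 1$. If all edge lengths lie in $[c_1,c_2]$, then $R \le c_2/c_1\,$.

We shall often use the \emph{Gibbs inequality}, see \cite[Ch.~4]{BLM}.
If $\DD(\nu\|\nu') < \infty$ and $\Ex_{\nu'}(e^{|\phi|}) < \infty$, then $\phi$ is $\nu$-integrable and
\begin{equation}\label{eq:gibbs}
\Ex_\nu(\phi) \le \DD(\nu\|\nu') + \log \Ex_{\nu'}(e^{\phi})\,.
\end{equation}

\medskip

\noindent\textbf{C. The entropy surplus of a cone}

\smallskip

Let $\Q_x$ be $\Q$ conditioned on the leaves of $T_x\,$, with lengths measured from $x$. Define
$$
u(x) = \HH(\Q_x) - h\,\ell(\Q_x) \AND B = \sup_T u - \inf_T u \in [0,\infty]\,.
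$$

\begin{lem}\label{lem:poisson}
The function $u$ vanishes at $o$ and on $\partial T$, and
$$
u(x) - \sum_{y \in N(x)} q(y|x)\,u(y) = \lambda(x)\bigl(g(x) - h\bigr)\,,\quad x \in \interior T\,.
$$
\end{lem}

\begin{proof}
The value at $o$ comes from the definition of $h$. At a leaf, both entropy and length are $0$.
Conditioning on the first step gives $\HH(\Q_x) = \HH_q(x) + \sum_y q(y|x)\HH(\Q_y)$ and
$\ell(\Q_x) = \lambda(x) + \sum_y q(y|x)\ell(\Q_y)$. All terms are finite, and we
subtract $h$ times the second identity from the first.
\end{proof}

\section{Local entropies and node averages}\label{sec:local}

We split the difference of the entropy rates as
\begin{equation}\label{eq:split}
\frac{\HH(\Prob)}{\ell(\Prob)} - h = \frac{\Sigma}{\ell(\Prob)} + R\,(m-h)\,,\quad\text{where}\quad
\Sigma = \HH(\Prob) - h\,\ell(\Prob) - (m-h)\,\lambda(\Prob)\,.
\end{equation}
For node lengths, $\Sigma = \sum_x \Prob(x)\bigl(\HH_p(x) - \HH_q(x)\bigr)$. Thus $\Sigma$ measures
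the change of the steps, while $m-h$ measures the change in the frequencies with which nodes are visited.

\medskip

\noindent\textbf{A. The local part}

\smallskip

We work under either of two hypotheses. The first concerns only $\Q$. For $y \in N(x)$, let
$$
\xi_x(y) = \log\frac{1}{q(y|x)} - \HH_q(x) - h\bigl(\ell(x,y) - \lambda(x)\bigr)\,.
$$
This has mean $0$ under $q(\cdot|x)$, and its last term vanishes for node lengths.
The \emph{Bernstein condition} with constants $V, \kappa \ge 0$ is
\begin{equation}\label{eq:bern}
\log \sum_{y \in N(x)} q(y|x)\,e^{t\xi_x(y)} \le \frac{V\lambda(x)\,t^2}{2(1-\kappa|t|)}
\quad\text{for all } x \in \interior T \text{ and } \kappa|t| < 1\,.
\end{equation}
For $0<\alpha<1$, put $Z_\alpha = \sup_x \sum_{y} q(y|x)^\alpha$.

\begin{lem}\label{lem:bern}
\emph{(i)} If $|\xi_x(y)| \le J$ for all $x,y$, then \eqref{eq:bern} holds with $\kappa = J/3$ and
$V = \sup_x \Ex_{q(\cdot|x)}(\xi_x^2)/\lambda(x)$, provided that the latter is finite.

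\smallskip\noindent
\emph{(ii)} If all edge lengths lie in $[c_1,c_2] \subset (0,\infty)$ and $Z_\alpha < \infty$ for some $\alpha$,
then \eqref{eq:bern} holds with constants that depend only on $\alpha$, $Z_\alpha\,$, $c_1$ and $c_2\,$.
\end{lem}

\begin{proof}
Take expectations under $q(\cdot|x)$. Since $\xi_x$ is centred, the left side of \eqref{eq:bern} is at most
$\sum_{k \ge 2} |t|^k\,\Ex(|\xi_x|^k)/k!\,$. For (i), use $\Ex(|\xi_x|^k) \le J^{k-2}\Ex(\xi_x^2)$ and
$k! \ge 2\cdot 3^{k-2}$.

For (ii), let $t_0 = 1-\alpha$. Jensen's inequality gives $e^{t_0\HH_q(x)} \le Z_\alpha\,$, hence
$e^{t_0 h c_1} \le Z_\alpha\,$. Since $|\xi_x(y)| \le -\log q(y|x) + \HH_q(x) + hc_2\,$, we get
$\Ex(e^{t_0|\xi_x|}) \le Z' = Z_\alpha^{2+c_2/c_1}$. Thus $\Ex(|\xi_x|^k) \le k!\,Z' t_0^{-k}$,
and we may take $\kappa = 1/t_0$ and $V = 2Z'/(c_1t_0^2)$.
\end{proof}

Part (i) covers all finite trees. If the degrees are at most $M$, then $Z_{1/2} \le \sqrt M$.

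The second hypothesis is that of \cite{HW}, for one value $\ep \ge 0$. It asks for sets
$N_\ep(x) \subset N(x)$ and an integer $M_\ep \ge 1$ such that, for all $x \in \interior T$,
\begin{equation}\label{eq:sum}
|N_\ep(x)| \le M_\ep\,,\quad \sum_{y \notin N_\ep(x)} \varphi\bigl(p(y|x)\bigr) \le \ep \AND
\sum_{y \notin N_\ep(x)} \varphi\bigl(q(y|x)\bigr) \le \ep\,.
\end{equation}
If the degrees are at most $M$, it holds with $\ep = 0$ and $M_0 = M$.

\begin{pro}\label{pro:local}
Write $D = \DD(\Prob\|\Q)$.

\smallskip\noindent
\emph{(a)} Under \eqref{eq:bern}, $\HH(\Prob)$ is finite and
$\;|\Sigma + D| \le \sqrt{2V\lambda(\Prob)\,D} + \kappa D$.

\smallskip\noindent
\emph{(b)} For node lengths, under \eqref{eq:sum} and with $\ell_\sharp(\Prob) < \infty$,
$$
|\Sigma| \le \ep\,\ell_\sharp(\Prob) + 2(1+\log M_\ep)\sqrt{\ell_\sharp(\Prob)\,D}\,.
$$
\end{pro}

\begin{proof}
(a) Let $\Prob(x) > 0$ and $z > 0$. Apply \eqref{eq:gibbs} to $\pm t\xi_x$ with $t = 1/(\kappa+z)$.
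Then $\xi_x$ is integrable under $p(\cdot|x)$, and
$$
\bigl|\Ex_{p(\cdot|x)}(\xi_x)\bigr| \le (\kappa+z)\,\DD_{p,q}(x) + \frac{V\lambda(x)}{2z}\,.
$$
Since $\ell(x,\cdot)$ is integrable as well,
$$
\Ex_{p(\cdot|x)}(\xi_x) = \HH_p(x) + \DD_{p,q}(x) - \HH_q(x)
- h\Bigl(\sum_y p(y|x)\ell(x,y) - \lambda(x)\Bigr).
$$
Multiply by $\Prob(x)$ and sum over $x$. Apart from the series for $\HH(\Prob)$, all series
are already known to converge absolutely. So $\HH(\Prob) < \infty$, and by \eqref{eq:chain} the sum is
$\Sigma + D$. Its modulus is at most $(\kappa+z)D + V\lambda(\Prob)/(2z)$. Now minimise over $z$.

(b) Let $M = M_\ep\,$. Consider $G(s) = \sum_{i=1}^M \varphi(s_i^2)$ on the convex set of
non-negative vectors with $\|s\|_2 \le 1$. It is continuously differentiable, and with $r_i = s_i^2$,
$$
\|\nabla G(s)\|_2^2 = 4\sum_i r_i(1+\log r_i)^2 \le 4(1+\log M)^2\,.
$$
For $M \le 2$ the last inequality holds because each summand is at most $1$. For $M \ge 3$, bound
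the summands by $r_i(1-\log r_i)^2$. The function $r(1-\log r)^2$ is concave on $[0,1]$ and increasing on
$[0,1/e]$, so Jensen's inequality gives the claim.

Evaluate $G$ at the restrictions of $\sqrt{p(\cdot|x)}$ and $\sqrt{q(\cdot|x)}$ to $N_\ep(x)$, padded with zeros.
The standard inequality $\sum_y(\sqrt{p(y|x)}-\sqrt{q(y|x)})^2 \le \DD_{p,q}(x)$ yields
$$
|\HH_p(x) - \HH_q(x)| \le \ep + 2(1+\log M)\sqrt{\DD_{p,q}(x)}\,.
$$
Sum with weights $\Prob(x)$, whose total is $\ell_\sharp(\Prob)$, and apply the Cauchy-Schwarz inequality.
\end{proof}

\medskip

\noindent\textbf{B. The node averages}

\smallskip

The next result holds for any bounded function on $\interior T$, so in this subsection
$g$ and $u$ need not be the functions of \S\ref{sec:setting}.

\begin{pro}\label{pro:key}
Let $a < A$, let $g: \interior T \to [a,A]$ and $c \in [a,A]$, and put $m = \Ex_{\mu_\Prob}(g)$.
Suppose that $u: T \to \R$ has oscillation at most $B < \infty$ and satisfies
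$$
u(x) - \sum_{y \in N(x)} q(y|x)\,u(y) \ge \lambda(x)\bigl(g(x) - c\bigr)\,,\quad x \in \interior T\,.
$$
Then for every $s > 0$, with $\rho = \log(1+B/s)$,
\begin{equation}\label{eq:key}
\frac{(m-a)(A-c)}{s+B} - \frac{(A-m)(c-a)}{s} \le (A-a)\,\frac{\DD(\Prob\|\Q) + \rho}{\lambda(\Prob)}\,.
\end{equation}
If $u(v) = u(o)$ for all leaves $v$, this holds with $\rho = 0$.
\end{pro}

\begin{proof}
Let $w = u - \inf u + s$ and $\bar w(x) = \sum_y q(y|x)\,w(y)$. Both take values in $[s,s+B]$. The function
$$
\psi(z) = \min\Bigl\{\frac{z}{s}\,,\,\frac{z}{s+B}\Bigr\}\,,\quad z \in \R\,,
$$
is increasing, concave and positively homogeneous. By the mean value theorem,
$$
\log w(x) - \log \bar w(x) \ge \psi\bigl(w(x) - \bar w(x)\bigr) \ge \lambda(x)\,\psi\bigl(g(x)-c\bigr)\,.
$$
On the other hand, \eqref{eq:gibbs} with $\phi = \log w$ gives
$\sum_y p(y|x)\log w(y) \le \DD_{p,q}(x) + \log\bar w(x)$. Hence
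$$
\lambda(x)\,\psi\bigl(g(x)-c\bigr) \le \DD_{p,q}(x) + \log w(x) - \sum_{y \in N(x)} p(y|x)\log w(y)\,.
$$
Multiply by $\Prob(x)$ and sum over the interior nodes with $|x| < n$. The logarithms telescope to
$\log w(o) - \Ex(\log w(Y_n))$, where $Y_n$ is the position after $n$ steps of the chain with transitions $p$,
stopped at the leaves. Every path ends in a leaf, $\log w$ and $\psi(g-c)$ are bounded, and $\lambda(\Prob) < \infty$.
Dominated convergence therefore gives
$$
\lambda(\Prob)\,\Ex_{\mu_\Prob}\bigl(\psi(g-c)\bigr) \le \DD(\Prob\|\Q) + \log w(o) - \Ex_\Prob(\log w)
\le \DD(\Prob\|\Q) + \rho\,,
$$
in both cases. Finally, $\psi$ lies above its chord on $[a-c,A-c]$, that is,
$$
\psi(g-c) \ge \frac{g-a}{A-a}\cdot\frac{A-c}{s+B} - \frac{A-g}{A-a}\cdot\frac{c-a}{s}\,.
$$
Integrating with respect to $\mu_\Prob$ proves \eqref{eq:key}.
\end{proof}

\begin{lem}\label{lem:opt}
Let $a \le c < m \le A$ and $B > 0$. The supremum over $s > 0$ of the left side of \eqref{eq:key}
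is $\Gamma(m,c)/B$, where
$$
\Gamma(m,c) = \Bigl(\sqrt{(m-a)(A-c)} - \sqrt{(A-m)(c-a)}\Bigr)^2 \ge (m-c)^2\,.
$$
\end{lem}

\begin{proof}
Call the two square roots $X$ and $Y$. Then $X^2 - Y^2 = (A-a)(m-c) > 0$.
The function $X^2/(s+B) - Y^2/s$ has supremum $(X-Y)^2/B$, attained at $s = BY/(X-Y)$ if $Y>0$ and
approached as $s \to 0$ otherwise. By Cauchy-Schwarz, $X + Y \le A-a$. Thus $X - Y \ge m-c$.
\end{proof}

The same formula defines $\Gamma(m,c)$ for all $m,c \in [a,A]$. It is symmetric in $m$ and $c$,
so $\Gamma(m,c) \ge (m-c)^2$ always holds.

\section{The comparison theorem and its sharpness}\label{sec:compare}

We return to the notation of \S\ref{sec:setting} and state the main result.

\begin{thm}\label{thm:main}
Under the standing assumptions of \S\ref{sec:setting},
$$
\left|\frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)}\right|
\le \EE + \min\left\{\sqrt{(A-a)\,B\,R\,d}\,,\;R\,\frac{A-a}{2}\,\|\mu_\Prob-\mu_\Q\|_1\right\}
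$$
in each of the following two cases. If $B = \infty$, the first entry of the minimum is omitted.

\smallskip\noindent
\emph{(a)} The edge lengths are arbitrary, $\Q$ satisfies \eqref{eq:bern}, and
$$
\EE = \sqrt{2VRd} + (1+\kappa)\,d\,.
$$
\emph{(b)} The lengths are node lengths, \eqref{eq:sum} holds, $L = \ell_\sharp(\Prob)/\ell(\Prob)$ is finite, and
$$
\EE = L\,\ep + 2(1+\log M_\ep)\sqrt{Ld}\,.
$$
Moreover, without either hypothesis, if $B < \infty$ then
\begin{equation}\label{eq:curve}
\Gamma(m,h) \le (A-a)\,B\,\frac{\DD(\Prob\|\Q)}{\lambda(\Prob)}\,.
\end{equation}
\end{thm}

For node lengths, part (a) gives \eqref{eq:new}.

\medskip

\noindent\textbf{A. Relation with the earlier estimate}

\smallskip

Part (b) applies whenever the hypotheses of \cite[Thm.~4.1]{HW} hold and the right side of \eqref{eq:HW}
is finite. Our minimum never exceeds the last term of \eqref{eq:HW}.
If $d \le L/5$, then $\EE$ does not exceed the other two terms, whichever $\delta$ is chosen.
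Indeed, put $s = \sqrt{d/L}$ and $M = M_\ep\,$. Since $\varphi(\delta) \ge \delta\log 2$ and
$1+\log M \le 2\sqrt{M/e}$,
$$
M\varphi(\delta) + \frac{Cs}{\delta} \ge 1.69\sqrt{Ms} \ge 2.43\sqrt{M}\,s \ge 2(1+\log M)\,s
\quad\text{for } s \le 1/\sqrt5\,.
$$
The constant in (b) is not optimal. For bounded degrees, the one-step inequality of \cite{RW} can be used instead.

If $g$ is constant, the minimum in the theorem vanishes. With bounded lengths as in Lemma \ref{lem:bern}(ii),
this gives a square-root estimate for memoryless sources with unequal letter costs,
on any alphabet for which $Z_\alpha$ is finite for some $\alpha<1$.

\medskip

\noindent\textbf{B. Sharpness}

\smallskip

\begin{thm}\label{thm:sharp}
Fix $W, B_0 > 0$. In each of the following two situations, there is a sequence of finite trees, each
with edges of equal length and with measures $\Prob$ and $\Q$, along which $A-a \to W$, $B \to B_0\,$,
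and the stated limits hold.

\smallskip\noindent
\emph{(i)} Given $V_0 \ge 0$ and $0 < d_0 < W/(2B_0)$, condition \eqref{eq:bern} holds with $V \to V_0$ and
$\kappa \to \frac13\sqrt{2V_0B_0/W}$. Furthermore, $d \to d_0\,$, $\;\|\mu_\Prob - \mu_\Q\|_1 \to 2$, and
$$
\frac{\HH(\Prob)}{\ell(\Prob)} - \frac{\HH(\Q)}{\ell(\Q)} \to
\Bigl(\sqrt{2V_0} + \sqrt{WB_0}\,\Bigr)\sqrt{d_0\Bigl(1 - \frac{B_0d_0}{W}\Bigr)} - d_0\,.
$$
\emph{(ii)} Given $\theta, \theta' \in (0,1)$, we have $h-a \to W\theta$ and $m-a \to W\theta'$, and
the two sides of \eqref{eq:curve} have the same limit.
\end{thm}

Letting $d_0 \to 0$ in (i) shows that neither the exponent $1/2$ nor the coefficient
$\sqrt{2V} + \sqrt{(A-a)B}$ in \eqref{eq:new} can be improved. On the same trees the last term of
\eqref{eq:HW} tends to $W$, however small $d_0$ is. By (ii), inequality \eqref{eq:curve} is
also optimal away from $d = 0$. These statements concern the class of all finite trees, and the degrees
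in our construction are unbounded. For an individual $\Q$, see Theorem \ref{thm:exact}.

\begin{exa}\label{ex:HW}
We revisit \cite[Example 4.7]{HW}, which shows that the last term of \eqref{eq:HW} cannot be dropped.
The lengths are $1$, and the root has two successors. Below them are regular trees of height $n$,
with degrees $2$ and $M \ge 3$. Under $\Q$ all steps are uniform. The measure $\Prob$ differs from $\Q$
only at the root, where it has weights $\theta$ and $1-\theta$.

Here $V = \kappa = 0$ and $A - a = W = \log(M/2)$. At a node $k \le n$ levels above the leaves,
$u$ equals $-k(h-a)$ in the first branch and $k(A-h)$ in the second. Thus $B = nW$.
The divergence $D = \DD(\Prob\|\Q)$ does not depend on $n$. As $n \to \infty$, the right side of
\eqref{eq:new} tends to $W\sqrt D$ and the left side to $W|\theta - \frac12|$.
Since $D \sim 2(\theta-\frac12)^2$ as $\theta \to \frac12$, the ratio of these limits tends to $\sqrt2$.
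So the example is an instance of large $B$, and \eqref{eq:new} describes it up to a constant factor.\qed
\end{exa}

\section{Infinite trees and stochastic processes}\label{sec:infinite}

We now allow infinite geodesics. Throughout this section the lengths are node lengths with
$0 < c_1 \le \ell(x) \le c_2 < \infty$. The reference process is given by positive transition probabilities
$q(y|x)$, with $A < \infty$. Let $\Q_{x,k}$ be the distribution of its position after $k$ steps,
when it starts at $x$ and stops at leaves. This is a measure on the leaves of the cone $T_x$ truncated
$k$ levels below $x$, and our earlier results apply to that tree. We write $\Q_n = \Q_{o,n}\,$.

The letter $h$ now denotes a number in $[a,A]$, the candidate for the entropy rate. Put
$$
U_k(x) = \HH(\Q_{x,k}) - h\,\ell(\Q_{x,k}) \AND b_k = \sup_{x \in T}\,\max_{0 \le j \le k}|U_j(x)| < \infty\,.
$$

\begin{thm}\label{thm:asy}
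Let $\Prob^{(n)}$ be probability measures on the leaves of truncated cones, with reference measures
$\Q_{x_n,k_n}\,$. Assume that $\ell(\Prob^{(n)}) \to \infty$ and
$$
d = \limsup_{n\to\infty} \frac{\DD(\Prob^{(n)}\|\Q_{x_n,k_n})}{\ell(\Prob^{(n)})} < \infty\,.
$$
Suppose that \eqref{eq:bern} or \eqref{eq:sum} holds with constants independent of $n$. Let $\EE$ be the
corresponding expression in Theorem \ref{thm:main}, with $R=1$ and $L = 1/c_1\,$. Then for every $k \ge 1$,
$$
\limsup_{n\to\infty}\left|\frac{\HH(\Prob^{(n)})}{\ell(\Prob^{(n)})} - h\right|
\le \EE + \frac{b_k}{c_1k} + \sqrt{2(A-a)\,b_k\,d}\,.
$$
In particular, the left side is $0$ if $d = 0$, $\;b_k/k \to 0$, and either \eqref{eq:bern} holds or
\eqref{eq:sum} holds for every $\ep > 0$.
\end{thm}

The basic case is that of the truncations $\Prob_n$ of one process $\Prob$ which runs forever with positive probability.
Then $\ell(\Prob_n)$ grows linearly, so $d = 0$ means $\DD(\Prob_n\|\Q_n)/n \to 0$.
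In \cite[Thm.~5.4]{HW} it is assumed that $g(x) \to h$ as $|x| \to \infty$. This implies $b_k/k \to 0$, because
$b_k \le c_2\sum_{j<k}\sup_{|y| \ge j}|g(y) - h|$. The converse fails for every finite irreducible Markov chain
whose rows have different entropies; see Application \ref{app:hmm}.

\smallskip

For the rest of this section, \emph{$T$ has no leaves and the lengths are $1$.}
The stability of the entropy rate at divergence $1/n$ per step is measured by
$$
\omega_n = \sup\left\{\Bigl|\frac{\HH(\Prob)}{N} - h\Bigr| \;:\; x \in T\,,\; N \ge n\,,\;
\frac{\DD(\Prob\|\Q_{x,N})}{N} \le \frac1n\right\}.
$$
We compare it with a quantity which involves no perturbations. Let $(Y_j)$ be the reference chain,
with expectation $\Ex_x$ when $Y_0 = x$. Set
$$
f_j = \log\frac{1}{q(Y_j|Y_{j-1})} - h\,,\quad F_k = f_1 + \dots + f_k\,,\quad
\Phi_n = \sup_{x \in T}\,\max_{k \le n}\,\Ex_x\bigl(|F_k|\bigr)\,.
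$$
Thus $\Phi_n/n$ is the speed of $L^1$-convergence in the Shannon-McMillan theorem, uniformly over the past.
If $Z_\alpha < \infty$, then $\Ex_x(e^{(1-\alpha)|f_1|}) \le Z_\alpha e^{(1-\alpha)h}$. By Jensen's inequality there is then
$\gamma > 0$ with $\Ex_x(e^{|f_1|/\gamma}) \le 2$ for all $x$.

\begin{thm}\label{thm:exact}
Let $T$ have no leaves and unit lengths, and let $A < \infty$.

\smallskip\noindent
\emph{(i)} $\omega_n \to 0$ if and only if $b_k/k \to 0$ and $Z_\alpha < \infty$ for some $\alpha \in (0,1)$.

\smallskip\noindent
\emph{(ii)} If $Z_\alpha < \infty$ for some $\alpha \in (0,1)$, then for all $n \ge 2$,
$$
\frac{\Phi_n - 3}{20} \le n\,\omega_n \le 192\,\Phi_n + 6\gamma\log(2n) + 1\,.
$$
\end{thm}

In the situation of (ii), the square-root law $\omega_n = O(n^{-1/2})$ therefore holds precisely when
$\Phi_n = O(\sqrt n)$. No stationarity or Markov property of the source is assumed.
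The supremum over $x$ is part of the definition of $\omega_n\,$. We do not claim that the
conditions in (i) are necessary for stability at the root alone.

\smallskip

Finally, let $\Q$ be the law of a process on an alphabet of $M$ letters, and let $T$ be the tree of
words of positive probability. We use shift-couplings in the sense of \cite{AT}.

\begin{thm}\label{thm:coupling}
Suppose that for any two words $x, x' \in T$, the continuations $(X_i)_{i \ge 1}$ of $x$ and
$(X'_i)_{i \ge 1}$ of $x'$ under $\Q$ can be coupled, together with random integers $\sigma,\sigma' \ge 0$, so that
$$
X_{\sigma+i} = X'_{\sigma'+i} \;\text{ for all } i \ge 1 \AND \Ex(\sigma+\sigma') \le t_* < \infty\,.
$$
Then $h = \lim \HH(\Q_n)/n$ exists, and $b_k \le (t_*+2)\log(M+1)$ for all $k$.
For every $n$ and every distribution $\Prob$ on words of length $n$,
$$
\bigl|\HH(\Prob) - \HH(\Q_n)\bigr| \le 5\log(M+1)\sqrt{(t_*+2)\,n\,\DD(\Prob\|\Q_n)}\,.
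$$
\end{thm}

\begin{app}\label{app:hmm}
Let $\Q$ be a hidden Markov source. That is, a Markov chain runs on a countable state space, and
at each time it emits a letter whose law depends only on the current state. Suppose that some state $z_0$ is reached
from every state in expected time at most $t_{\mathrm{hit}}\,$. Given any word, the continuation is a source of the
same kind with a new initial distribution. Run two such sources until each hidden chain first reaches $z_0\,$, and give
them the same future from there. Theorem \ref{thm:coupling} then applies with $t_* = 2t_{\mathrm{hit}}\,$.

This covers every finite irreducible hidden chain. It may be periodic or non-reversible,
its initial distribution is arbitrary, and transition and emission probabilities may vanish.
The perturbation $\Prob$ is unrestricted. Ordinary finite irreducible Markov chains are included, also when their rows have
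different entropies. For those, \cite[\S5]{HW} only locates the perturbed entropy rate in $[a,A]$.\qed
\end{app}

\section{Appendix}\label{sec:appendix}

We prove the five theorems in the order in which they were stated.

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:main}}]
We begin with \eqref{eq:curve}, where we may assume $m \ne h$. Then $g$ is not constant, so $a < A$, and
$B > 0$ by Lemma \ref{lem:poisson}. If $m > h$, that lemma allows us to apply
Proposition \ref{pro:key} with $c = h$ and $\rho = 0$. Lemma \ref{lem:opt} then gives \eqref{eq:curve}.
If $m < h$, apply the same argument to $-g$, $-u$ and $c = -h$ on the interval $[-A,-a]$.
This reflection interchanges the two square roots in $\Gamma$.

Since $\DD(\Prob\|\Q)/\lambda(\Prob) = d/R$ and $(m-h)^2 \le \Gamma(m,h)$, we obtain
$$
R\,|m-h| \le \sqrt{(A-a)\,B\,R\,d}\,.
$$
Also, as in \cite{HW},
$$
|m-h| = \Bigl|\sum_x \Bigl(g(x) - \frac{A+a}{2}\Bigr)\bigl(\mu_\Prob(x) - \mu_\Q(x)\bigr)\Bigr|
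\le \frac{A-a}{2}\,\|\mu_\Prob - \mu_\Q\|_1\,.
$$
In both cases (a) and (b), Proposition \ref{pro:local} gives $|\Sigma|/\ell(\Prob) \le \EE$.
Insert these estimates in \eqref{eq:split}.
\end{proof}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:sharp}}]
Fix $\theta,\theta' \in (0,1)$ and $J \ge 0$. Put $r = W/B_0\,$, and define $\zeta > 0$ by
$\zeta^2 = \theta'(1-\theta)/\bigl(\theta(1-\theta')\bigr)$. For small $\tau > 0$, consider the
stochastic matrices $k$ and $k'$ on $\{0,1\}$ with
$$
k(1|0) = \tau r\theta\,,\quad k(0|1) = \tau r(1-\theta)\,,\quad
k'(1|0) = \zeta\,k(1|0)\,,\quad k'(0|1) = k(0|1)/\zeta\,.
$$
Their stationary distributions give the state $1$ the masses $\theta$ and $\theta'$, respectively.
Note that $k(1|i) = i - \tau r(i-\theta)$.

\smallskip\noindent
\emph{The trees.} They have height $n \ge 2$, and all edges have length $\tau$. Each vertex other than $o$ has type $0$ or $1$.
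The root has its own type $*$, with $k(1|*) = k'(1|*) = \theta$ and $k(0|*) = k'(0|*) = 1-\theta$. For $i,j \in \{0,1\}$, let
$$
z(i,j) = \tau Wi + J\bigl(j - k(1|i)\bigr) \AND z(*,j) = \tau W\theta\,.
$$
Given a large number $K$, an interior node of type $i$ receives $\lceil k(j|i)\,e^{K+z(i,j)}\rceil$ successors of type $j$.
They share the mass $k(j|i)$ equally under $q$, and the mass $k'(j|i)$ equally under $p$.
We let first $K \to \infty$, then $n \to \infty$, and then $\tau \to 0$.
A diagonal choice produces the required sequence.

\smallskip\noindent
\emph{The reference measure.} As $K \to \infty$, on an edge from type $i$ to type $j$,
$$
-\log q(y|x) = K + z(i,j) + o(1)\,.
$$
Up to $o(1)$, we thus have $g = K/\tau + Wi$ at nodes of type $i \in \{0,1\}$, and $g(o) = K/\tau + W\theta$.
Under $\Q$, the type has mean $\theta$ on every level below the root. Hence $h = K/\tau + W\theta + o(1)$.
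Given the type $i$, the mean of the type $l$ steps later is $\theta + (1-\tau r)^l(i-\theta)$. So at a node $x$ of type $i$,
$$
u(x) = B_0\,(i-\theta)\bigl(1 - (1-\tau r)^{n-|x|}\bigr) + o(1)\,.
$$
In the iterated limit, $A - a \to W$, $h - a \to W\theta$ and $B \to B_0\,$.

\smallskip\noindent
\emph{The perturbation.} The divergence $\DD(\Prob\|\Q)$ equals that of the two chains of types.
By the ergodic theorem for $k'$, we have $m - a \to W\theta'$, and as $n \to \infty$,
$$
d \to \frac{1-\theta'}{\tau}\,\DD\bigl(k'(\cdot|0)\|k(\cdot|0)\bigr)
+ \frac{\theta'}{\tau}\,\DD\bigl(k'(\cdot|1)\|k(\cdot|1)\bigr)\,.
$$
The divergence of the Bernoulli law with parameter $\zeta\eta$ from that with parameter $\eta$ is
$\eta(\zeta\log\zeta - \zeta + 1) + O(\eta^2)$. Also
$(1-\theta')\theta\zeta = \theta'(1-\theta)/\zeta = \sqrt{\theta\theta'(1-\theta)(1-\theta')}$.
The logarithmic terms therefore cancel, and as $\tau \to 0$,
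\begin{equation}\label{eq:dlim}
d \to r\Bigl(\sqrt{\theta'(1-\theta)} - \sqrt{\theta(1-\theta')}\Bigr)^2.
\end{equation}
Since $WB_0r = W^2$, both sides of \eqref{eq:curve} have the same limit. This proves (ii).

For (i), note that $\HH(\Prob) + \DD(\Prob\|\Q)$ is the expected sum of $-\log q(y|x)$ along a path of $\Prob$.
When the chain $k'$ is stationary, $z(i,j)$ has mean $\tau W\theta' + J\tau r(\theta'-\theta)$. Consequently,
\begin{equation}\label{eq:Hlim}
\frac{\HH(\Prob)}{\ell(\Prob)} + d - h \to (W + Jr)(\theta'-\theta)\,.
\end{equation}
Now choose $\theta = 1/2$, $J = \sqrt{2V_0/r}$, and $\theta' = \frac12 + \sqrt{(d_0/r)(1-d_0/r)}$.
As $0 < d_0 < r/2$, we have $\frac12 < \theta' < 1$, and the limit in \eqref{eq:dlim} is $d_0\,$.
Because $(W+Jr)/\sqrt r = \sqrt{WB_0} + \sqrt{2V_0}\,$, relation \eqref{eq:Hlim} gives the asserted limit of the entropy difference.

Up to $o(1)$, we have $\xi_o = 0$ and $\xi_x(y) = J\bigl(j - k(1|i)\bigr)$ at the other nodes.
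The latter has variance $J^2\,\frac{\tau r}{2}(1-\frac{\tau r}{2})$. Lemma \ref{lem:bern}(i) thus yields
$V \to J^2r/2 = V_0$ and $\kappa \to J/3$. Finally, $\|\mu_\Prob - \mu_\Q\|_1$ is the average, over the levels
$0, \dots, n-1$, of the $L^1$-distances between the two laws on that level. These distances tend to $2$,
because the frequency of type $1$ tends to $\theta'$ under $\Prob$ and to $\theta \ne \theta'$ under $\Q$.
\end{proof}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:asy}}]
Let $m_n$ be the mean of $g$ under the node average of $\Prob^{(n)}$. Since we have node lengths,
Proposition \ref{pro:local} gives
$$
\limsup_{n \to \infty}\left|\frac{\HH(\Prob^{(n)})}{\ell(\Prob^{(n)})} - m_n\right| \le \EE\,.
$$
It remains to estimate $m_n - h$. If $b_k = 0$, then $g \equiv h$ and we are done. So let $b_k > 0$, which forces $a < A$.

Let $\mathcal Q$ be the transition operator of the reference chain, with absorbing leaves.
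Put $f = \ell\cdot(g-h)$ on $\interior T$ and $f = 0$ at the leaves. By \eqref{eq:chain},
$U_j = \sum_{i<j}\mathcal Q^if$, so that $U_j - \mathcal QU_j = f - \mathcal Q^jf$. The Ces\`aro mean
$\tilde u = \frac1k\sum_{j=0}^{k-1}U_j$ has oscillation at most $2b_k\,$, and
$$
\tilde u - \mathcal Q\tilde u = f - \frac{U_k}{k} \ge \ell\cdot(g - c) \;\text{ on } \interior T\,,
\quad\text{where}\quad c = h + \frac{b_k}{c_1k}\,.
$$
Suppose that $m > c$ is a limit point of $(m_n)$. Then $a \le c < A$, and Proposition \ref{pro:key} applies to $\tilde u$
on each truncated cone. For fixed $s$, the term $\rho/\ell(\Prob^{(n)})$ tends to $0$. Hence
$$
\frac{(m-a)(A-c)}{s+2b_k} - \frac{(A-m)(c-a)}{s} \le (A-a)\,d \quad\text{for all } s > 0\,.
$$
Lemma \ref{lem:opt} gives $m \le c + \sqrt{2(A-a)b_kd}$. The lower bound follows by passing to $-g$ and $-\tilde u$.
For the last assertion, let $k \to \infty$, and in the case of \eqref{eq:sum} also $\ep \to 0$.
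\end{proof}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:exact}}]
We start with (ii). View $F_N$ as a function of $Y_N\,$. If $\DD(\Prob\|\Q_{x,N})$ is finite, then $F_N$ is
$\Prob$-integrable by \eqref{eq:gibbs}, and
\begin{equation}\label{eq:cross}
\HH(\Prob) - Nh = \Ex_\Prob(F_N) - \DD(\Prob\|\Q_{x,N})\,.
\end{equation}

\noindent
\emph{Upper bound.} Put $\Lambda = 32\,\Phi_n$ and $t = \log 2/\bigl(\Lambda + \gamma\log(2n)\bigr)$.
Then $e^{t\Lambda}(2n)^{t\gamma} = 2$, and $2t\gamma \le 1$ because $n \ge 2$. In particular,
$$
\Theta = \sup_x\,\max_{k \le n}\,\Ex_x\bigl(e^{t|F_k|}\bigr) \le 2^n\,.
$$
Fix $x$ and $k \le n$, and let $\sigma$ be the first $j$ with $|F_j| > \Lambda$. By the Markov property of $(Y_j)$,
$$
\Ex_x\bigl(|F_\sigma|\,;\,\sigma \le k\bigr) \le \Ex_x\bigl(|F_k|\bigr) + \Ex_x\bigl(|F_k - F_\sigma|\,;\,\sigma \le k\bigr) \le 2\Phi_n\,.
$$
So the event $\sigma \le k$ has probability at most $1/16$; if $\Phi_n = 0$, it has probability $0$.
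For $f^* = \max_{j \le n}|f_j|$, Jensen's inequality gives
$$
\Ex_x\bigl(e^{2tf^*}\bigr) \le \Bigl(\Ex_x\bigl(e^{f^*/\gamma}\bigr)\Bigr)^{2t\gamma} \le (2n)^{2t\gamma}\,.
$$
If $\sigma > k$, then $|F_k| \le \Lambda$. Otherwise $|F_k| \le \Lambda + |f_\sigma| + |F_k - F_\sigma|$.
The Markov property at $\sigma$ and the Cauchy-Schwarz inequality yield
$$
\Ex_x\bigl(e^{t|F_k|}\bigr) \le e^{t\Lambda} + e^{t\Lambda}\,\Theta\;\Ex_x\bigl(e^{t|f_\sigma|}\,;\,\sigma \le k\bigr)
\le 2 + \frac{\Theta}{4}\,e^{t\Lambda}(2n)^{t\gamma} = 2 + \frac{\Theta}{2}\,.
$$
Thus $\Theta \le 4$. For $N \ge n$, cut the path into at most $2N/n$ blocks of at most $n$ steps.
This gives $\Ex_x(e^{t|F_N|}) \le 4^{2N/n}$. If $\DD(\Prob\|\Q_{x,N}) \le N/n$, then \eqref{eq:gibbs} implies
$$
\Ex_\Prob\bigl(|F_N|\bigr) \le \frac Nn\cdot\frac{1 + 4\log2}{t} \le \frac{6N}{n}\bigl(\Lambda + \gamma\log(2n)\bigr)\,.
$$
With \eqref{eq:cross}, this is the upper bound.

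\smallskip\noindent
\emph{Lower bound.} Fix $x$ and $N \in [n,2n]$. Let $S$ be the sign of $F_N\,$, and let $\Prob$ have density
$1 + \frac12\bigl(S - \Ex_x(S)\bigr)$ with respect to $\Q_{x,N}\,$. The density lies in $[0,2]$, so the divergence is at most
$\log 2 \le N/n$. Both $\Prob$ and $\Q_{x,N}$ are admissible in the definition of $\omega_n\,$. By \eqref{eq:cross},
$$
|\Ex_\Prob(F_N)| \le 2n\,\omega_n + \log 2 \AND |\Ex_x(F_N)| \le 2n\,\omega_n\,.
$$
It follows that
$$
\Ex_x\bigl(|F_N|\bigr) = 2\,\Ex_\Prob(F_N) - \bigl(2 - \Ex_x(S)\bigr)\Ex_x(F_N) \le 10\,n\,\omega_n + 2\log2\,.
$$
For $k \le n$, write $F_k = F_{k+n} - (F_{k+n} - F_k)$ and apply this to both terms, conditioning on $Y_k$ in the second.
We get $\Phi_n \le 20\,n\,\omega_n + 4\log2$, which completes (ii).

\smallskip\noindent
\emph{Proof of \emph{(i)}.} Suppose that $Z_\alpha < \infty$ and $b_k/k \to 0$. Then \eqref{eq:bern} holds by Lemma \ref{lem:bern}(ii),
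and $\omega_n$ is finite for $n \ge 2$ by the above. Apply Theorem \ref{thm:asy} with $d = 0$ to measures $\Prob^{(n)}$ that attain
$\omega_n$ up to $1/n$. This gives $\omega_n \to 0$.

Conversely, suppose that $\omega_n \to 0$, and fix $n$ with $\omega_n < \infty$. Put $C_0 = 1 + n(h+\omega_n)$.
Fix $x$ and write $q = q(\cdot|x)$. Let $p$ be a distribution on $N(x)$ with $\DD(p\|q) \le 1$.
Changing only the first step of $\Q_{x,n}$ to $p$ gives an admissible measure, whose entropy is at least $\HH(p)$.
So $\HH(p) \le C_0\,$. If instead $1 < D = \DD(p\|q) < \infty$, apply this to $p/D + (1-1/D)\,q$.
Convexity of divergence and concavity of entropy give $\HH(p) \le C_0D$. In all cases,
$\HH(p) \le C_0\bigl(1 + \DD(p\|q)\bigr)$.

Now let $\alpha = C_0/(1+C_0)$, and take $p$ proportional to $q^\alpha$ on a finite set $E \subset N(x)$. Then
$$
\log\sum_{y \in E}q(y|x)^\alpha = (1-\alpha)\HH(p) - \alpha\,\DD(p\|q) \le \alpha\,.
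$$
Hence $Z_\alpha \le e^\alpha$. Part (ii) now shows that $\Phi_k/k \to 0$. Since $U_j(x) = \Ex_x(F_j)$, we have $b_k \le \Phi_k\,$.
\end{proof}

\begin{proof}[\rm \textbf{Proof of Theorem \ref{thm:coupling}}]
Put $\beta = (t_*+2)\log(M+1)$. A random word of expected length $l$ has entropy at most $(l+1)\log(M+1)$,
because appending an end symbol gives a prefix code with $M+1$ letters. Fix $x$, $x'$ and $k$. The three words
$$
X'_1\cdots X'_k\,,\qquad X'_{k+1}\cdots X'_{k+\sigma'}\,,\qquad X_1\cdots X_\sigma
$$
determine $\sigma$, $\sigma'$ and $X_1\cdots X_{\sigma+k}\,$. Therefore
$\HH(\Q_{x,k}) \le \HH(\Q_{x',k}) + \beta$.

By the chain rule, $\overline H_k = \sup_x\HH(\Q_{x,k})$ is subadditive in $k$, and
$\underline H_k = \inf_x\HH(\Q_{x,k})$ is superadditive. They differ by at most $\beta$.
By Fekete's lemma, $\overline H_k/k$ and $\underline H_k/k$ have a common limit $h$, and
$\underline H_k \le kh \le \overline H_k$ for all $k$. Thus $|U_k(x)| \le \beta$ for all $x$ and $k$.

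For the last inequality we may assume that $\DD(\Prob\|\Q_n) < \infty$, so that $\Prob$ lives on level $n$ of $T$.
On the tree truncated at that level, the entropy surplus is
$$
u(x) = U_{n-|x|}(x) - \Bigl(1 - \frac{|x|}{n}\Bigr)U_n(o)\,.
$$
Hence $B \le 3\beta$, while $A - a \le \log M$. Theorem \ref{thm:main}(b), with $\ep = 0$ and $L = 1$, gives
$$
\bigl|\HH(\Prob) - \HH(\Q_n)\bigr| \le \Bigl(2(1+\log M) + \sqrt{3\beta\log M}\Bigr)\sqrt{n\,\DD(\Prob\|\Q_n)}\,.
$$
Since $1 + \log M \le 2\log(M+1)$, the coefficient is at most $(\sqrt8+\sqrt3)\sqrt{t_*+2}\,\log(M+1)$, and $\sqrt8 + \sqrt3 < 5$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AT} D.~J. Aldous and H. Thorisson: \emph{Shift-coupling.} Stochastic Process. Appl. \textbf{44} (1993), 1--14.

\bibitem{BKR} J. Birrell, M.~A. Katsoulakis and L. Rey-Bellet: \emph{Quantification of model uncertainty on path-space via goal-oriented relative entropy.} ESAIM Math. Model. Numer. Anal. \textbf{55} (2021), 131--169.

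\bibitem{BA} G. B\"ocherer and R.~A. Amjad: \emph{Informational divergence and entropy rate on rooted trees with probabilities.} arXiv:1310.2882.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart: \emph{Concentration Inequalities.} Oxford University Press, 2013.

\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan: \emph{Asymptotic evaluation of certain Markov process expectations for large time, I.} Comm. Pure Appl. Math. \textbf{28} (1975), 1--47.

\bibitem{Ge} S. Geiss: \emph{Weighted BMO and discrete time hedging within the Black-Scholes model.} Probab. Theory Related Fields \textbf{132} (2005), 13--38.

\bibitem{GO} P.~W. Glynn and D. Ormoneit: \emph{Hoeffding's inequality for uniformly ergodic Markov chains.} Statist. Probab. Lett. \textbf{56} (2002), 143--146.

\bibitem{Gr} R.~M. Gray: \emph{Entropy and Information Theory.} 2nd ed., Springer, 2011.

\bibitem{Ha} P. Harremo\"es: \emph{Information topologies with applications.} In: Entropy, Search, Complexity, Bolyai Soc. Math. Stud. \textbf{16}, Springer, 2007, 113--150.

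\bibitem{HW} T. Hirschler and W. Woess: \emph{Comparing entropy rates on finite and infinite rooted trees.} arXiv:1611.07214.

\bibitem{Le} K. L\^e: \emph{Quantitative John-Nirenberg inequality for stochastic processes of bounded mean oscillation.} arXiv:2210.15736.

\bibitem{LP} C.~A. Le\'on and F. Perron: \emph{Optimal Hoeffding bounds for discrete reversible Markov chains.} Ann. Appl. Probab. \textbf{14} (2004), 958--970.

\bibitem{Ma} K. Marton: \emph{Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.} Ann. Probab. \textbf{24} (1996), 857--866.

\bibitem{MS} K. Marton and P.~C. Shields: \emph{The positive-divergence and blowing-up properties.} Israel J. Math. \textbf{86} (1994), 331--348.

\bibitem{Mo} V. Moulos: \emph{A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits.} arXiv:2001.01199.

\bibitem{PW} Y. Polyanskiy and Y. Wu: \emph{Wasserstein continuity of entropy and outer bounds for interference channels.} arXiv:1504.04419.

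\bibitem{RW} D. Reeb and M.~M. Wolf: \emph{Tight bound on relative entropy by entropy difference.} arXiv:1304.0036.

\bibitem{RM} R.~A. Rueppel and J.~L. Massey: \emph{Leaf-average node-sum interchanges in rooted trees with applications.} In: Communications and Cryptography: Two Sides of One Tapestry, Kluwer, 1994.

\bibitem{Xu} A. Xu: \emph{Continuity of generalized entropy and statistical learning.} arXiv:2012.15829.

\end{thebibliography}

\end{document}
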